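\documentclass[12pt]{article}
\usepackage[a4paper, total={6.8in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mH}{\mathsf{H}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Chernoff-Stein-Type Exponent\\ for Two Outlier Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer sees $2^{nR}$ independent sequences of length $n$. All are independent and identically distributed (IID) according to $P$, apart from one outlier in an unknown position, which is IID according to either $Q_0$ or $Q_1$. Wang recently found the Chernoff-Stein-type exponent for deciding between these two possibilities. We give a short proof of the full theorem. The likelihood ratio is a quotient of two averages over the observed sequences, and the converse follows by applying Markov's inequality to one and Chebyshev's inequality to the other. It uses neither types nor Sanov's theorem, and it treats all rates at once. The proof also shows that the theorem's absolute-continuity assumption can be dropped at every rate but one.
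\end{abstract}

\section{Introduction}

Suppose that $n$ symbols from a finite alphabet are drawn IID from a probability mass function (PMF) that equals $Q_0$ under hypothesis $\mH_0$ and $Q_1$ under hypothesis $\mH_1$. Write $\alpha$ and $\beta$ for the probabilities that a test errs under $\mH_0$ and under $\mH_1$, respectively. By the Chernoff-Stein lemma \cite{coverthomas06}, for every fixed level $\bar\alpha\in(0,1)$, the least $\beta$ compatible with $\alpha\le\bar\alpha$ decays with exponent
\begin{equation}
D(Q_0\|Q_1)=\sum_{\xi} Q_0(\xi)\log\frac{Q_0(\xi)}{Q_1(\xi)}.
\end{equation}
This relative entropy is infinite unless $Q_0\ll Q_1$. All logarithms are binary.

Wang \cite{wang26} asked what becomes of the exponent when the informative sequence, called the outlier, is hidden among about $2^{nR}$ sequences drawn IID from a third PMF $P$, and answered the question with the formula in Theorem~\ref{thm:main} below. The task is to name the distribution of the outlier, whereas in \cite{liniveeravalli14} it is to locate the outlier. The question is tied to distributed hypothesis testing with random binning \cite{shimokawahanamari94,kochmanwang25}.

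Our contribution is a simpler proof of Wang's theorem. The only earlier proof that we know is the one in \cite{wang26}, where most of the work is in the converse. That converse cuts a relative-entropy ball into small cells and uses Sanov's theorem to bound, from both sides, the number of sequences whose types fall in each cell. It then estimates the likelihoods cell by cell through uniform continuity, with separate arguments for $R<D(Q_0\|P)$ and $R\ge D(Q_0\|P)$. We show that none of these steps is needed. After division by a common factor, each of the two likelihoods is an average of independent terms. The first needs only an upper bound, which comes from the mean of the non-outlier terms. The second needs only a lower bound, which comes from the variance of a single truncated average.

The individual tools are known. Our decision rule is a minor variant of the one in \cite{wang26}, which was adapted from Kochman and Wang \cite{kochmanwang25}. Deducing a converse from a high-probability bound on the likelihood ratio is the usual information-spectrum step \cite[Ch.~4]{han03}, and \cite{wang26} takes it too. Truncating a likelihood ratio so that its average over a random codebook concentrates is the standard device in proofs of soft covering \cite{hanverdu93,hayashi06,cuff16}. For other testing problems in which likelihoods are sums over a random codebook, see \cite{weinbergermerhav15,merhav26}.

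Section~\ref{sec:result} states the theorem, Section~\ref{sec:review} collects three elementary facts, and Section~\ref{sec:likelihood} bounds the two likelihoods. The direct part follows in Section~\ref{sec:direct} and the converse in Section~\ref{sec:converse}. Section~\ref{sec:conclusion} examines the absolute-continuity assumption.

\section{Setup and Result}\label{sec:result}

Let $P,Q_0,Q_1$ be PMFs on a finite set $\set{X}$, let $R>0$, and put $M\triangleq\lceil 2^{nR}\rceil$, so that $2^{nR}\le M\le 2\cdot 2^{nR}$. For a PMF $W$, we write $W^n$ for its $n$-fold product. The observation is an ensemble $\bX=(X_1,\ldots,X_M)$ of sequences $X_j\in\set{X}^n$. An unobserved index $K$ is uniform on $\{1,\ldots,M\}$. Under $\mH_i$ and given $K$, the sequences are independent, with $X_K\sim Q_i^n$ and $X_j\sim P^n$ for $j\ne K$. The PMF of $\bX$ under $\mH_i$ is thus
\begin{equation}\label{eq:mu}
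\mu_i(\bx)=\frac1M\sum_{k=1}^M Q_i^n(x_k)\prod_{j\ne k}P^n(x_j),\qquad i=0,1.
\end{equation}
A test is specified by the set $\set{D}$ of ensembles on which it declares $\mH_0$. Its error probabilities are $\alpha=1-\mu_0(\set{D})$ and $\beta=\mu_1(\set{D})$. For $\rho\ge0$ define
\begin{equation}\label{eq:r}
r(\rho)\triangleq\min_{V\colon D(V\|P)\le\rho}D(V\|Q_1).
\end{equation}
The minimum, taken over PMFs $V$ on $\set{X}$, is attained by compactness and lower semicontinuity.

\begin{theorem}[Wang \cite{wang26}]\label{thm:main}
Let $p(n,\bar\alpha)$ be the least $\beta$ among all tests with $\alpha\le\bar\alpha$. If $P\ll Q_1$, then, for every $\bar\alpha\in(0,1)$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac1n\log p(n,\bar\alpha)=-\min\{\theta_1,\theta_2\},
\end{equation}
where
\begin{align}
\theta_1&\triangleq D(Q_0\|Q_1),\\
\theta_2&\triangleq\bigl(D(Q_0\|P)-R\bigr)^++r(R).
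\end{align}
\end{theorem}

\begin{proof}
See Section~\ref{sec:direct} for the upper bound on $p(n,\bar\alpha)$ and Section~\ref{sec:converse} for the lower bound.
\end{proof}

\begin{remark}
Either of $\theta_1,\theta_2$ may be infinite, and we use the convention $\log0=-\infty$. The condition $R>0$ is implicit in \cite{wang26}: at $R=0$ there is just one sequence, and the exponent is $\theta_1$.
\end{remark}

\section{Review of Standard Estimates}\label{sec:review}

We say that an event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$.

\begin{proposition}\label{prop:LLN}
Let $V,W$ be PMFs, let $X\sim V^n$, and let $t$ be real. If $t<D(V\|W)$, then $V^n(X)\ge2^{nt}\,W^n(X)$ w.h.p. If $t>D(V\|W)$, then $V^n(X)\le2^{nt}\,W^n(X)$ w.h.p.
\end{proposition}

\begin{proof}
For $V\ll W$, apply the weak law of large numbers to $\log(V/W)$. Otherwise $D(V\|W)=\infty$ and $W^n(X)=0$ w.h.p.
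\end{proof}

The next fact is used only in the direct part. Let $\tau[x]$ be the type (empirical distribution) of $x\in\set{X}^n$. There are at most $(n+1)^{|\set{X}|}$ types, and under $W^n$ the type $V$ occurs with probability at most $2^{-nD(V\|W)}$ \cite[Sec.~11.1]{coverthomas06}. Summing over types gives the following.

\begin{proposition}\label{prop:types}
For every PMF $W$ and every set $\set{S}$ of PMFs,
\begin{equation}
W^n\bigl(\{x\colon\tau[x]\in\set{S}\}\bigr)\le(n+1)^{|\set{X}|}\,2^{-n\inf_{V\in\set{S}}D(V\|W)}.
\end{equation}
\end{proposition}

The assumption $P\ll Q_1$ enters our proof only through the third fact.

\begin{proposition}\label{prop:cont}
If $P\ll Q_1$, then $r$ is finite and continuous on $(0,\infty)$.
\end{proposition}

\begin{proof}
Taking $V=P$ in \eqref{eq:r} gives $r(\rho)\le D(P\|Q_1)<\infty$. Since both $D(V\|P)$ and $D(V\|Q_1)$ are convex in $V$, the function $r$ is convex. A finite convex function on an open interval is continuous.
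\end{proof}

\section{Likelihoods of the Ensemble}\label{sec:likelihood}

In this section we assume $Q_0\ll P\ll Q_1$. Under $\mH_0$ we then have $P^n(X_j)>0$ for all $j$ with probability one. Dividing \eqref{eq:mu} by $\prod_jP^n(X_j)$ shows that
\begin{equation}\label{eq:ratio}
\frac{\mu_1(\bX)}{\mu_0(\bX)}=\frac{L_1}{L_0},\qquad\text{where}\quad L_i\triangleq\frac1M\sum_{j=1}^M\frac{Q_i^n(X_j)}{P^n(X_j)}.
\end{equation}
Each of these two averages accounts for one summand of $\theta_2$.

\begin{proposition}\label{prop:key}
Let $0<\epsilon<R/2$. Under $\mH_0$, w.h.p.,
\begin{align}
L_0&\le2\cdot2^{n\left((D(Q_0\|P)-R)^++\epsilon\right)},\label{eq:L0}\\
L_1&\ge\tfrac12\cdot2^{-n\left(r(R-2\epsilon)+\epsilon\right)}.\label{eq:L1}
\end{align}
\end{proposition}

\begin{proof}
As $L_0$ and $L_1$ are symmetric in the sequences, we may take $K=1$. Then $X_1\sim Q_0^n$, and $X_2,\ldots,X_M$ are IID $\sim P^n$.

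By Proposition~\ref{prop:LLN}, the term $j=1$ contributes at most $2^{n(D(Q_0\|P)-R+\epsilon)}$ to $L_0$ w.h.p. The total contribution of the other terms has mean $(M-1)/M<1$, so by Markov's inequality it is at most $2^{n\epsilon}$ w.h.p. Adding the two bounds gives \eqref{eq:L0}.

For \eqref{eq:L1}, let $V$ attain $r(R-2\epsilon)$, put $\gamma\triangleq2^{-n(r(R-2\epsilon)+\epsilon)}$, and define
\begin{equation}
\set{T}\triangleq\bigl\{x\colon V^n(x)\le2^{n(R-\epsilon)}P^n(x)\ \text{ and }\ \gamma\,V^n(x)\le Q_1^n(x)\bigr\}.
\end{equation}
Since $D(V\|P)\le R-2\epsilon$ and $D(V\|Q_1)=r(R-2\epsilon)<\infty$, Proposition~\ref{prop:LLN} gives $V^n(\set{T})\to1$. The second condition in $\set{T}$ implies
\begin{equation}
L_1\ge\gamma\cdot\frac1M\sum_{j=2}^MY_j,\qquad\text{where}\quad Y_j\triangleq\frac{V^n(X_j)}{P^n(X_j)}\,\mathbf{1}\{X_j\in\set{T}\}.
\end{equation}
The $Y_j$ are IID with mean $V^n(\set{T})$. By the first condition in $\set{T}$ they lie in $[0,2^{n(R-\epsilon)}]$, so $\mathsf{E}[Y_j^2]\le2^{n(R-\epsilon)}\mathsf{E}[Y_j]\le2^{-n\epsilon}M$. Hence $\frac1M\sum_{j=2}^MY_j$ has mean tending to $1$ and variance at most $2^{-n\epsilon}$. By Chebyshev's inequality it exceeds $\frac12$ w.h.p., which gives \eqref{eq:L1}.
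\end{proof}

\section{Proof of Direct Part}\label{sec:direct}

Fix $\epsilon>0$ and real numbers $a<D(Q_0\|Q_1)$ and $b<D(Q_0\|P)$. Let
\begin{align}
\set{A}&\triangleq\bigl\{x\colon Q_1^n(x)\le2^{-na}Q_0^n(x)\ \text{ and }\ P^n(x)\le2^{-nb}Q_0^n(x)\bigr\},\\
\set{B}&\triangleq\bigl\{x\colon D(\tau[x]\|P)\le R+\epsilon\bigr\}.
\end{align}

\paragraph{Decision rule.} Declare $\mH_0$ if, and only if, some sequence lies in $\set{A}$ and every sequence lies in $\set{A}\cup\set{B}$.

\paragraph{Error under $\mH_0$.} The decision is correct if the outlier is in $\set{A}$ and all other sequences are in $\set{B}$. Thus $\alpha\le Q_0^n(\set{A}^{\mathrm c})+M\,P^n(\set{B}^{\mathrm c})$. The first term tends to zero by Proposition~\ref{prop:LLN}, and the second is at most $2(n+1)^{|\set{X}|}2^{-n\epsilon}$ by Proposition~\ref{prop:types}. So $\alpha\le\bar\alpha$ for large $n$.

\paragraph{Error under $\mH_1$.} An error requires either that the outlier be in $\set{A}$, or that it be in $\set{B}$ while another sequence is in $\set{A}$. The definition of $\set{A}$ gives $Q_1^n(\set{A})\le2^{-na}$ and $P^n(\set{A})\le2^{-nb}$. By independence, the union bound, and Proposition~\ref{prop:types},
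\begin{align}
\beta&\le Q_1^n(\set{A})+Q_1^n(\set{B})\,\min\bigl\{1,M\,P^n(\set{A})\bigr\}\\
&\le2^{-na}+2(n+1)^{|\set{X}|}\,2^{-n\left(r(R+\epsilon)+(b-R)^+\right)}.
\end{align}
Take $n\to\infty$, and then let $a\uparrow D(Q_0\|Q_1)$, $b\uparrow D(Q_0\|P)$, and $\epsilon\downarrow0$. By Proposition~\ref{prop:cont},
\begin{equation}
\limsup_{n\to\infty}\frac1n\log p(n,\bar\alpha)\le-\min\{\theta_1,\theta_2\}.
\end{equation}

\section{Proof of Converse Part}\label{sec:converse}

Suppose that $\mu_1\ge c_n\mu_0$ on a set $\set{G}_n$ with $\mu_0(\set{G}_n)\to1$. Then every test with $\alpha\le\bar\alpha$ satisfies
\begin{equation}\label{eq:change}
\beta\ge\mu_1(\set{D}\cap\set{G}_n)\ge c_n\,\mu_0(\set{D}\cap\set{G}_n)\ge c_n\bigl(\mu_0(\set{G}_n)-\bar\alpha\bigr).
\end{equation}
The last factor does not depend on the test and tends to $1-\bar\alpha>0$. We use \eqref{eq:change} once for $\theta_1$ and once for $\theta_2$; an infinite $\theta_i$ requires no argument. Fix $0<\epsilon<R/2$.

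Let $\theta_1<\infty$. A test is in particular a function of $(K,\bX)$, so \eqref{eq:change} also holds with the PMFs of $(K,\bX)$ in place of $\mu_1$ and $\mu_0$. Their ratio is $Q_1^n(X_K)/Q_0^n(X_K)$, so Proposition~\ref{prop:LLN} allows $c_n=2^{-n(\theta_1+\epsilon)}$.

Let $\theta_2<\infty$. Then $Q_0\ll P$, so \eqref{eq:ratio} and Proposition~\ref{prop:key} allow
\begin{equation}
c_n=\tfrac14\cdot2^{-n\left((D(Q_0\|P)-R)^++r(R-2\epsilon)+2\epsilon\right)}.
\end{equation}

Take $n\to\infty$ in \eqref{eq:change}, and then let $\epsilon\downarrow0$. By Proposition~\ref{prop:cont},
\begin{equation}
\liminf_{n\to\infty}\frac1n\log p(n,\bar\alpha)\ge-\theta_i,\qquad i=1,2.
\end{equation}
Together with Section~\ref{sec:direct}, this proves Theorem~\ref{thm:main}.\qed

\section{Final Remarks}\label{sec:conclusion}

Wang \cite{wang26} notes that the direct part does not need $P\ll Q_1$. The same is true of Section~\ref{sec:direct}, which uses only the right-continuity of $r$, a consequence of compactness and lower semicontinuity.

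Our converse can also do without this assumption, except at one rate. Let
\begin{equation}
R_0\triangleq-\log P(\supp Q_1),
\end{equation}
so that $P\ll Q_1$ means $R_0=0$. By the log-sum inequality, every $V\ll Q_1$ has $D(V\|P)\ge R_0$. When $R_0<\infty$, equality is attained by $P$ conditioned on $\supp Q_1$. Hence $r(\rho)$ is finite exactly when $\rho\ge R_0$. If $R>R_0$, then $r$ is finite and convex, hence continuous, near $R$, and the converse goes through unchanged for $2\epsilon<R-R_0$. If $R<R_0$, then $\theta_2=\infty$ and only the bound by $\theta_1$ is needed. Thus \eqref{eq:main} holds for all $P,Q_0,Q_1$ and all positive $R\ne R_0$.

At $R=R_0$ the formula can fail. Let $P=Q_0$ be uniform on $\{0,1\}$, let $Q_1(0)=1$, and let $R=R_0=1$. Then $\theta_2=0$. However, the test that declares $\mH_1$ exactly when the all-zero sequence appears has $\beta=0$ and $\alpha=1-(1-2^{-n})^{2^n}\to1-1/e$. For $\bar\alpha>1-1/e$ we therefore have $p(n,\bar\alpha)=0$ for all large $n$.

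\begin{thebibliography}{99}

\bibitem{coverthomas06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{wang26}
L.~Wang, ``Chernoff-Stein-type exponent in testing between two outlier distributions,'' arXiv:2608.05933, Aug. 2026.

\bibitem{liniveeravalli14}
Y.~Li, S.~Nitinawarat, and V.~V. Veeravalli, ``Universal outlier hypothesis testing,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, pp.~4066--4082, 2014.

\bibitem{shimokawahanamari94}
H.~Shimokawa, T.~S. Han, and S.~Amari, ``Error bound of hypothesis testing with data compression,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, Trondheim, Norway, 1994.

\bibitem{kochmanwang25}
Y.~Kochman and L.~Wang, ``Improved random-binning exponent for distributed hypothesis testing,'' \emph{IEEE Trans. Inform. Theory}, vol.~71, pp.~8217--8222, 2025.

\bibitem{han03}
T.~S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.

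\bibitem{hanverdu93}
T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inform. Theory}, vol.~39, pp.~752--772, 1993.

\bibitem{hayashi06}
M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, pp.~1562--1575, 2006.

\bibitem{cuff16}
P.~Cuff, ``Soft covering with high probability,'' arXiv:1605.06396, 2016.

\bibitem{weinbergermerhav15}
N.~Weinberger and N.~Merhav, ``Channel detection in coded communication,'' arXiv:1509.01806, 2015.

\bibitem{merhav26}
N.~Merhav, ``Soft covering through the lens of hypothesis testing,'' arXiv:2605.19573, 2026.

\end{thebibliography}

\end{document}
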